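# The Stability–Expressivity Trade-Off of Port-Hamiltonian Energy-Based Models: Exact Mean-Square Error and a Dimension Law for Conformal Hyperbolic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Port-Hamiltonian energy-based models (EBMs) identify a vector field $f$ by a field $-Q\nabla E$. Their stability certificate degrades with the ratio $\kappa$ between the largest gain and the smallest dissipation of the learned metric $Q$. We determine how much accuracy a bound on $\kappa$ costs, for the population mean-square loss, unrestricted width and state dimension $d\ge2$. For every continuous $f$ and compactly supported data law, the least loss is given by an exact dual formula. The least relative root-mean-square error is at most $1/\kappa$, with equality exactly for stationary data. For data whose density on a ball lies between two positive constants, the least loss vanishes exactly when a circulation inequality holds on all loops. For such data we also treat smooth inward-pointing fields whose chain recurrent set is hyperbolic, with periodic or conformal basic sets (the last condition is automatic for $d\le3$). Then either the least loss vanishes at a finite $\kappa$, or it equals $\kappa^{-(d+2-D)+o(1)}$, where $D$ is the supremum of the Hausdorff dimensions of the ergodic measures. One softmax hidden layer approaches these values, and no $C^1$ energy does better.

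## I. INTRODUCTION

*Energy-based models* (EBMs) go back to the networks of Hopfield [1] and of Cohen and Grossberg [2], whose state descends a scalar energy. Betteti and Laurenti [3] recently brought their modern layered form to system identification. Their hybrid architecture has a dynamic visible layer and feedforward hidden layers, and its gradient flow has an absorbing invariant ball of some radius $r_0$. To capture rotation they multiply the gradient by a learned matrix field $Q$, and certify the resulting port-Hamiltonian model on a ball of radius $\kappa r_0$. A small $\kappa$ gives a strong certificate, and a large $\kappa$ gives a large model class. That work and its sequel [4] argue for expressivity through the freedom of the hidden layers. This leaves open which vector fields can be identified at a given $\kappa$, and how well.

Existing theory covers the two ends of the range. At $\kappa=1$ the model is a gradient and the least error is the Helmholtz residual, a limitation also noted for generative EBMs [5]. With no bound on $\kappa$, a field with a strict Lyapunov function has a gradient structure away from its equilibria [6, 7]. Brooks and Maas [8] treat nondegenerate equilibria for a given energy, and Conley's theory [9] describes when Lyapunov functions exist. These results are qualitative, and they give no error estimate for systems with cycles or chaos. Neural port-Hamiltonian identifiers [10, 11] come with stability theorems but, to our knowledge, with no matching bounds on the error that their structure imposes.

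**Contributions.** We determine the least mean-square error as a function of $\kappa$. The results are:

- an *exact dual formula*, valid for every continuous field and compactly supported data law (Theorem 2);
- a *sharp universal bound* $1/\kappa$ on the relative error, attained exactly on stationary data, and a *loop criterion* for zero error when the data density on a ball is bounded above and below (Theorems 4 and 5);
- a *dimension law* for such densities and conformal hyperbolic recurrence, which expresses the decay exponent through entropy and Lyapunov exponents (Theorem 9).

Several tools are classical. We use relaxation by laminates and convex duality, as in optimal design [12, 13], and the duality between potentials and cycles [14, 15]. We also use Willems' available storage [16] and Katok's concatenation of typical orbit segments [17].

Section II collects the preliminaries and Section III states the problem. Section IV derives the exact trade-off, and Section V proves the dimension law. Section VI draws consequences for model validation, and Section VII concludes.

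## II. PRELIMINARIES

**Notation.** Throughout, $d\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\mu$ for the norm of $L^2(\mu;\mathbb R^d)$, $B_r(x)$ for a closed ball, and $\phi_t$ for the flow of $f$. A *loop* is a closed Lipschitz curve. A probability measure is *regular* on a closed ball $K$ if it is carried by $K$ and has a density there between two positive constants. For a map $F$ we put $S_k\varphi=\sum_{i=0}^{k-1}\varphi\circ F^i$. An *$r$-chain* is a sequence with $\|y_{i+1}-F(y_i)\|\le r$. In Section V, the constants $c,C>0$ may change from line to line but do not depend on $\kappa$ or on the scale $r$.

### A. Convex envelopes and cycles

The *convex envelope* $\bar\Xi$ of $\Xi:\mathbb R^d\to[0,\infty)$ is its largest convex minorant. It equals the infimum of $\sum t_i\Xi(p_i)$ over convex combinations $p=\sum t_ip_i$ of $d+1$ points, and it has the same Legendre transform as $\Xi$ [18].

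**Definition 1 (Cycles and stationary data).** For a compactly supported probability measure $\mu$, let
$$\mathcal Z(\mu)=\Big\{J\in L^2(\mu;\mathbb R^d):\ \int J^\top\nabla U\,d\mu=0\ \text{ for all }U\in C^\infty(\mathbb R^d)\Big\}.$$
The measure $\mu$ is *stationary* for $f$ if $f\in\mathcal Z(\mu)$. For locally Lipschitz $f$ this means that $\mu$ is invariant under the flow.

### B. Hyperbolic recurrence

**Definition 2 (Conformal hyperbolic recurrence).** Let $f$ be smooth and point strictly inward on the boundary of a closed ball $K$. We say that $f$ has *hyperbolic recurrence* if its chain recurrent set in $K$ consists of finitely many hyperbolic equilibria and a compact, possibly empty, hyperbolic set $\Lambda$ without equilibria. Thus $\Lambda$ carries a continuous invariant splitting $X^s\oplus\mathbb Rf\oplus X^u$, with $X^s$ uniformly contracted and $X^u$ uniformly expanded. The set $\Lambda$ is a finite union of basic sets [19]. The recurrence is *conformal* if, on each basic set other than a periodic orbit, $D\phi_t$ restricts to multiples of isometries on $X^s$ and on $X^u$.

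On a basic set other than a periodic orbit both bundles are nonzero, so conformality is automatic for $d\le3$. It also holds for Morse–Smale systems in every dimension.

**Definition 3 (Recurrence dimension).** For conformal hyperbolic recurrence with $\Lambda\neq\emptyset$, put
$$D=1+\sup_\nu\ h_\nu\Big(\frac1{\chi^u_\nu}+\frac1{\chi^s_\nu}\Big).\tag{1}$$
Here $\nu$ ranges over the ergodic measures of the flow on $\Lambda$ with entropy $h_\nu>0$, and $\chi^u_\nu,-\chi^s_\nu$ are the nonzero Lyapunov exponents. If there is no such measure, $D=1$.

By Young's formula and its version for flows [20, 21], $D$ is the supremum of the Hausdorff dimensions of the ergodic measures. The proofs use only (1) and the following three facts.

**(F1)** There is a smooth $V_0$ with $\nabla V_0^\top f\le0$ on $K$, and the inequality is strict off the chain recurrent set [9, 22].

**(F2)** Let $F$ be a homeomorphism of a compact metric space, $\varphi$ continuous and $\rho>0$. For any $(k,\rho)$-separated sets $\mathcal W_k$,
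$$\limsup_{k\to\infty}\frac1k\log\sum_{w\in\mathcal W_k}e^{S_k\varphi(w)}\le\sup_{\nu\text{ ergodic}}\Big(h_\nu(F)+\int\varphi\,d\nu\Big).$$
This is part of the variational principle [23, Chapter 9].

**(F3)** Every basic set has a Markov coding [24]. This consists of a subshift of finite type $(\Sigma,\sigma)$, a continuous roof function $\tau>0$, one compact smooth disc transverse to $f$ for each symbol, and a continuous map $\pi$ sending $\omega\in\Sigma$ into the disc of $\omega_0$. One has $\pi(\sigma\omega)=\phi_{\tau(\omega)}(\pi\omega)$, and this point is the image of $\pi\omega$ under a smooth Poincaré map determined by $(\omega_0,\omega_1)$. The induced map from the suspension to the basic set is onto and at most $N_0$-to-one, for some finite $N_0$.

## III. PROBLEM STATEMENT

**Definition 4 (Port-Hamiltonian EBMs [3]).** A *hybrid energy* is a function
$$E(x)=\tfrac12\|x\|^2-\sum_{h\ge2}\mathcal F_h(x_{(h)}),\qquad x_{(h)}=W_h\Psi_{h-1}(x_{(h-1)})+b_h,$$
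with finitely many layers. Here $\Psi_1(x_{(1)})=x$, the $\mathcal F_h$ are convex, $\Psi_h=\nabla\mathcal F_h$, and $\Psi_2$ is bounded. We assume that $E$ is $C^1$. A *softmax layer* has $\mathcal F_h(z)=n^{-1}\log\sum_ie^{nz_i}$ for some inverse temperature $n>0$.

A *port-Hamiltonian EBM* is a field $g=-Q\nabla E$, where $Q$ is continuous and
$$q_{\max}=\sup_x\|Q(x)\|<\infty,\qquad q_{\min}=\inf_x\lambda_{\min}\big(\tfrac12(Q(x)+Q(x)^\top)\big)>0.$$
We denote by $\mathcal M_\kappa$ the set of these models with $q_{\max}/q_{\min}\le\kappa$.

The ratio $q_{\max}/q_{\min}$ is the factor by which the metric enlarges the certified absorbing radius in [3]. Its inverse is also a robustness margin. Indeed $-\nabla E^\top g\ge\kappa^{-1}\|\nabla E\|\,\|g\|$, so the energy keeps decreasing under every disturbance smaller than $\|g\|/\kappa$.

**Problem 1.** Given a continuous field $f$, a compactly supported data law $\mu$ and $\kappa\ge1$, determine
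$$\mathcal R_\kappa=\inf_{g\in\mathcal M_\kappa}\|f-g\|_\mu^2.$$

Width and depth are unrestricted, so $\mathcal R_\kappa$ is the part of the loss that no amount of data, training or network size can remove.

## IV. DUALITY AND THE EXACT TRADE-OFF

Put $\varepsilon=1/\kappa$ and define
$$\mathcal Q=\{Q\in\mathbb R^{d\times d}:\ \|Q\|\le1,\ Q+Q^\top\succeq2\varepsilon I\},\qquad \Gamma(v,p)=\min_{Q\in\mathcal Q}\|v-Qp\|^2.$$
The set $\mathcal Q$ is compact and convex, and its elements satisfy $\|Q^{-1}\|\le\kappa$. Dividing the metric by $q_{\max}$ and putting $U=-q_{\max}E$ brings every model in $\mathcal M_\kappa$ to the form
$$g=Q\nabla U,\qquad Q(x)\in\mathcal Q,\quad U\in C^1.\tag{2}$$
The function $\Gamma(v,\cdot)$ is in general not convex. We first show that it may be replaced by its convex envelope $\bar\Gamma(v,\cdot)$, even when the data lie on a singular set such as an attractor.

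**Proposition 1 (Reduction to a convex problem).** *In the setting of Problem 1,*
$$\mathcal R_\kappa=\inf_{U\in C^\infty}\int\bar\Gamma(f,\nabla U)\,d\mu.\tag{3}$$
*The value $\mathcal R_\kappa$ is unchanged if the energies are restricted to one softmax hidden layer, or extended to all $C^1$ functions. If $\mu$ is absolutely continuous, Lipschitz functions $U$ may be used in (3).*

*Proof.* For an upper semicontinuous $\Xi:\mathbb R^d\times\mathbb R^d\to[0,\infty)$, write $m(\Xi)=\inf_{U\in C^\infty}\int\Xi(x,\nabla U)\,d\mu$. Let $\Xi_0(x,p)=\Gamma(f(x),p)$.

**(i) Removing the architecture.** By (2) and mollification, every model with a $C^1$ energy has loss at least $m(\Xi_0)$.

Conversely, fix a smooth $U$ and $\eta>0$. Near each point some constant $Q\in\mathcal Q$ satisfies $\|f-Q\nabla U\|^2<\Gamma(f,\nabla U)+\eta$. This inequality is convex in $Q$, so a partition of unity gives a continuous $\mathcal Q$-valued field satisfying it everywhere.

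Take a ball containing $\operatorname{supp}\mu$ in its interior, and $a>0$ so large that $G=\frac12\|x\|^2+U/a$ is convex on it. There $G$ is a uniform limit of maxima of finitely many tangent planes $w_i^\top x+b_i$. Hence it is a uniform limit of functions $G_n=n^{-1}\log\sum_ie^{n(w_i^\top x+b_i)}$. By convexity, $\nabla G_n\to\nabla G$ uniformly on $\operatorname{supp}\mu$ [18, Theorem 25.7]. The energies $E_n=\frac12\|x\|^2-G_n$ have one softmax hidden layer, and the models $-aQ\nabla E_n\in\mathcal M_\kappa$ converge to $Q\nabla U$ there. Thus the least loss is $m(\Xi_0)$ for all three classes of energies.

**(ii) Lamination.** Define
$$\Xi'(x,p)=\inf_{0<t<1,\ \xi\in\mathbb R^d}\ t\,\Xi(x,p+(1-t)\xi)+(1-t)\,\Xi(x,p-t\xi).\tag{4}$$
Then $\Xi'$ is upper semicontinuous and $\Xi'\le\Xi$. Applying this operation $d$ times produces the convex envelope. It therefore suffices to prove $m(\Xi)\le m(\Xi')$.

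Fix a smooth $U$ and $\eta>0$. Choose a continuous $\zeta$ with $\zeta>\Xi'(\cdot,\nabla U)$ on $\operatorname{supp}\mu$ and $\int\zeta\,d\mu\le\int\Xi'(x,\nabla U)\,d\mu+\eta$. Each point of the support has an open ball, with $\mu$-null boundary, on which a single pair $(t,\xi)$ makes the expression in (4) smaller than $\zeta$ at $p=\nabla U(x)$. From a finite subcover we obtain disjoint open sets $O_j$ of total measure one, with pairs $(t_j,\xi_j)$.

Let $\eta'>0$. Choose smooth 1-periodic functions $\psi_j$ with $|\psi_j'|\le1$, such that $\psi_j'$ equals $1-t_j$ on a fraction at least $t_j-\eta'$ of the period, and $-t_j$ on a fraction at least $1-t_j-\eta'$. Choose $\chi_j\in C_c^\infty(O_j,[0,1])$ equal to one on open sets of total measure at least $1-\eta'$. Put
$$U_{n,s}(x)=U(x)+\frac1n\sum_j\chi_j(x)\,\psi_j(n\,\xi_j^\top x+s).$$
For large $n$ we have $\|\nabla U_{n,s}\|\le\|\nabla U\|+\max_j\|\xi_j\|+1$. Hence $\Xi(x,\nabla U_{n,s})$ is bounded on the support, independently of $\eta'$. On the open set where $\chi_j=1$, the gradient is $\nabla U+\psi_j'\xi_j$. Averaging over the phase gives
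$$\int_0^1\!\!\int\Xi(x,\nabla U_{n,s})\,d\mu\,ds\le\int\zeta\,d\mu+O(\eta').$$
Letting $\eta'\to0$ and then $\eta\to0$ proves (3). The statement on Lipschitz functions follows by mollification and dominated convergence. ∎

**Theorem 2 (Exact trade-off).** *For every continuous $f$, compactly supported $\mu$ and $\kappa\ge1$,*
$$\mathcal R_\kappa=\|f\|_\mu^2-\min_{J\in\mathcal Z(\mu)}\int\max_{Q\in\mathcal Q}\|f-Q^{-\top}J\|^2\,d\mu.\tag{5}$$

*Proof.* Since $0\le\bar\Gamma(v,p)\le(\|v\|+\|p\|)^2$, the convex functional $\mathcal I(p)=\int\bar\Gamma(f,p)\,d\mu$ is finite and continuous on $L^2(\mu;\mathbb R^d)$. The orthogonal complement of the gradients is $\mathcal Z(\mu)$. By (3) and Fenchel duality,
$$\mathcal R_\kappa=\max_{j\in\mathcal Z(\mu)}-\mathcal I^\star(j),$$
and $\mathcal I^\star$ is computed under the integral sign [12, Chapters III and IX]. Substituting $z=Qp$, the Legendre transform of $\Gamma(v,\cdot)$ at $j$ is
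$$\max_{Q\in\mathcal Q}\ \sup_z\ \big(j^\top Q^{-1}z-\|v-z\|^2\big)=\max_{Q\in\mathcal Q}\big\|v+\tfrac12Q^{-\top}j\big\|^2-\|v\|^2.$$
Setting $j=-2J$ gives (5). ∎

At $\kappa=1$ we have $\mathcal Q=\{I\}$, and (5) says that $\mathcal R_1$ is the squared norm of the Helmholtz projection of $f$ onto $\mathcal Z(\mu)$. For every $\kappa$, a potential in (3) certifies an upper bound, a cycle in (5) certifies a lower bound, and there is no gap between them. To evaluate these bounds we use the compact convex set
$$P(v)=\{p:\ v^\top p\ge\varepsilon\max(\|p\|^2,\|v\|^2)\}.$$

**Lemma 3 (Pointwise bounds).** *For all $v,p\in\mathbb R^d$:*

*(i) $\Gamma(v,p)\ge\varepsilon^2\|v\|^2-2\varepsilon v^\top p$;*

*(ii) $P(v)$ is the convex hull of $\{Q^{-1}v:Q\in\mathcal Q\}$;*

*(iii) $\bar\Gamma(v,p)\le\operatorname{dist}(p,P(v))^2$.*

*Proof.* (i) If $z=Qp$ with $Q\in\mathcal Q$, then $\|z\|\le\|p\|$ and $z^\top p\ge\varepsilon\|p\|^2$. Hence $\|z-\varepsilon p\|^2\le\|z\|^2-\varepsilon^2\|p\|^2\le(1-\varepsilon^2)\|z\|^2$. By Cauchy–Schwarz,
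$$\|v-z\|^2-\varepsilon^2\|v\|^2+2\varepsilon v^\top p=(1-\varepsilon^2)\|v\|^2-2v^\top(z-\varepsilon p)+\|z\|^2\ge0.$$

(ii) The case $v=0$ is clear, so let $v\ne0$. Every $Q^{-1}v$ lies in $P(v)$ by the two inequalities above. Conversely, let $p\in P(v)$ with $\|p\|\ge\|v\|$. In a plane containing $p$ and $v$, take the scaled rotation sending $p$ to $v$, and extend it by the identity on the orthogonal complement. This matrix lies in $\mathcal Q$. Any other point of $P(v)$ lies on a chord of the sphere of radius $\|v\|$ that is orthogonal to $v$, because $d\ge2$. Both endpoints of this chord are of the kind just treated.

(iii) Write $p'\in P(v)$ as a convex combination $\sum t_ip_i$ with $Q_ip_i=v$. Then
$$\bar\Gamma(v,p)\le\sum t_i\|v-Q_i(p_i+p-p')\|^2\le\|p-p'\|^2.\qquad∎$$

**Theorem 4 (The $1/\kappa$ law).** *For every continuous $f$, compactly supported $\mu$ and $\kappa\ge1$,*
$$\mathcal R_\kappa\le\kappa^{-2}\mathcal R_1\le\kappa^{-2}\|f\|_\mu^2.$$
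*Moreover, $\mathcal R_\kappa=\kappa^{-2}\|f\|_\mu^2$ if and only if $\mu$ is stationary for $f$.*

*Proof.* Since $\varepsilon v\in P(v)$, Lemma 3(iii) gives $\bar\Gamma(f,\varepsilon\nabla U)\le\varepsilon^2\|f-\nabla U\|^2$. The upper bounds follow from (3). Equality forces $\mathcal R_1=\|f\|_\mu^2$, which means that $f$ is orthogonal to all gradients. Conversely, if $\mu$ is stationary, integrate Lemma 3(i) with $p=\nabla U$ from (2). The linear term vanishes, so every model has loss at least $\varepsilon^2\|f\|_\mu^2$. ∎

On stationary data, the least relative error therefore equals the robustness margin $1/\kappa$. This holds alike for periodic, quasi-periodic and chaotic motion.

**Remark 1 (The value of the skew part).** The proofs of Proposition 1 and Theorem 2 also apply to the symmetric metrics $\varepsilon I\preceq Q\preceq I$. The vectors $Q^{-1}J$ then fill the ball with diameter $[J,\kappa J]$. After rescaling $J$, the integrand in (5) becomes $\big(\|f-J\|+\frac{\kappa-1}{\kappa+1}\|J\|\big)^2$, which is least at $J=f$. On stationary data the least relative error is thus $2\sqrt\kappa/(1+\kappa)$. The skew part of $Q$ improves the order from $\kappa^{-1/2}$ to $\kappa^{-1}$.

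We next describe the fields that are identified without error. Let
$$\Theta(v,w)=\max_{p\in P(v)}p^\top w=\max_{Q\in\mathcal Q}w^\top Q^{-1}v.$$
Let $\theta\in[0,1]$ be the least number such that $|\oint f^\top dx|\le\theta\oint\|f\|\,\|dx\|$ for all loops in $K$.

**Theorem 5 (Circulation criterion).** *Let $f$ be continuous and $\mu$ regular on $K$. Then $\mathcal R_\kappa=0$ if and only if*
$$\oint\Theta(f(\gamma),\dot\gamma)\,dt\ge0\quad\text{for every loop }\gamma\text{ in }K.\tag{6}$$
*In particular,*
$$\theta\le\frac{\kappa^2-1}{\kappa^2+1}\ \Longrightarrow\ \mathcal R_\kappa=0\ \Longrightarrow\ \theta\le\sqrt{1-\kappa^{-2}},\tag{7}$$
*so $\mathcal R_\kappa$ vanishes for some finite $\kappa$ if and only if $\theta<1$.*

*Proof.* Every model (2) satisfies (6), since $\Theta(g,\dot\gamma)\ge\nabla U^\top\dot\gamma$. Suppose that $f$ violates (6) on a loop $\gamma$. After a slight contraction, $\gamma$ lies in the interior of $K$, and the integral is below some $-\eta<0$ on all its small translates. Since $|\Theta(f,w)-\Theta(g,w)|\le\kappa\|f-g\|\,\|w\|$, we get $\kappa\oint\|f-g\|\,\|dx\|\ge\eta$ on each translate. Integrating over the translations bounds $\int_K\|f-g\|\,dx$ from below, independently of $g$. Hence $\mathcal R_\kappa>0$.

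Conversely, assume (6). Let $U(x)$ be the infimum of $\int\Theta(f(\gamma),\dot\gamma)\,dt$ over Lipschitz paths in $K$ from the center to $x$. Closing a path with a segment shows that $U$ is finite. Appending a segment shows that $U$ is Lipschitz, and that $\nabla U^\top w\le\Theta(f,w)$ for all $w$ at each interior point of differentiability. Thus $\nabla U\in P(f)$ almost everywhere, and $\mathcal R_\kappa=0$ by Lemma 3(iii) and Proposition 1.

Finally, $P(v)$ contains the ball with diameter $[\varepsilon v,\kappa v]$. It is contained in the ball with center $\kappa v$ and radius $\sqrt{\kappa^2-1}\,\|v\|$. Therefore
$$\tfrac{\kappa+\varepsilon}2v^\top w+\tfrac{\kappa-\varepsilon}2\|v\|\,\|w\|\le\Theta(v,w)\le\kappa v^\top w+\sqrt{\kappa^2-1}\,\|v\|\,\|w\|.$$
Applying this to both orientations of a loop gives (7). ∎

## V. RECURRENCE AND THE DIMENSION LAW

A system with a periodic orbit in $K$ has $\theta=1$, so on regular data its loss is positive for every $\kappa$. Such data are usually far from stationary, and the loss can decay faster than $\kappa^{-2}$. We now find the exponent. The basic lower bound needs no hyperbolicity.

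**Proposition 6 (Invariant measures obstruct identification).** *Let $f$ be locally Lipschitz and $\mu$ regular on $K$. Let $\nu$ be an invariant probability measure supported in the interior of $K$, with $\|f\|_\nu>0$ and $\nu(B_r(x))\le Cr^s$ for all $x,r$. Then $\mathcal R_\kappa\ge c\,\kappa^{-(d+2-s)}$.*

*Proof.* Let $g\in\mathcal M_\kappa$. Each translate $g(\cdot+y)$ has the form (2), so Lemma 3(i) gives $\|f-g(\cdot+y)\|_\nu\ge\varepsilon\|f\|_\nu$. Put $r=c\varepsilon$ with $c$ small. Since $f$ is Lipschitz on $K$,
$$\|(f-g)(\cdot+y)\|_\nu\ge\tfrac12\varepsilon\|f\|_\nu\qquad\text{for }\|y\|\le r.$$
Squaring and integrating over $y$ yields
$$c\,\varepsilon^2r^d\le\int_K\|f(z)-g(z)\|^2\,\nu(B_r(z))\,dz\le Cr^s\|f-g\|_\mu^2.\qquad∎$$

For the rest of the section, $f$ has conformal hyperbolic recurrence in $K$. We modify $f$ outside a neighborhood of $K$ so that it has compact support. Multiplying $f$ by a positive constant multiplies $\mathcal R_\kappa$ by a constant and preserves $D$. We may therefore assume that $F=\phi_1$ expands $X^u$ and contracts $X^s$ by a factor at least $e$.

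**Lemma 7 (Evenly spread invariant measures).** *If $\Lambda\neq\emptyset$ and $0<s<D$, there is an invariant probability measure $\nu$ on $\Lambda$ with $\nu(B_r(x))\le Cr^s$ for all $x,r$.*

*Proof.* For $s\le1$, take the invariant measure on a periodic orbit, which every basic set contains. Let $s>1$, and choose an ergodic measure for which the expression in (1) exceeds $s$. Code its basic set by (F3), and put
$$A(\omega)=\log\|D\phi_{\tau(\omega)}|X^u_{\pi\omega}\|,\qquad B(\omega)=-\log\|D\phi_{\tau(\omega)}|X^s_{\pi\omega}\|.$$
Lift the measure to an ergodic measure of the suspension. By Abramov's formula, the corresponding ergodic measure on $\Sigma$ has entropy $h$ and means $\bar A,\bar B>0$ with $h(1/\bar A+1/\bar B)>s-1$. Fix $\delta>0$ such that
$$(h-2\delta)\Big(\frac1{\bar A+2\delta}+\frac1{\bar B+2\delta}\Big)>s-1.\tag{8}$$

The Shannon–McMillan–Breiman and Birkhoff theorems give, for arbitrarily large $k$, a set $\mathcal W$ of at least $e^{k(h-\delta)}$ words of length $k$, on whose cylinders $S_kA\le k(\bar A+\delta)$ and $S_kB\le k(\bar B+\delta)$. We may require that these words begin with the same symbol and can be concatenated freely. To achieve this, keep the typical words with the most frequent pair of end symbols, and append a connecting word of bounded length. Let $\mathbb P$ be the uniform product measure on the block sequences $\mathcal W^{\mathbb Z}\subset\Sigma$.

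By conformality, the Poincaré map along $k$ returns has derivative of norm at most $C_1e^{S_kA}$, and its inverse has derivative of norm at most $C_1e^{S_kB}$, with $C_1$ independent of $k$. Fix $k$ with $\max(2C_1,N_0)\le e^{k\delta}$. There is then $\rho>0$ with two properties.

- **Bounded stretching.** Among sequences sharing block $0$, distances up to $\rho$ between the points $\pi\omega$ grow by at most $e^{k(\bar A+2\delta)}$ under $\sigma^k$. The same holds for block $-1$, $\sigma^{-k}$ and $\bar B$.
- **Bounded branching.** If $\pi\omega$ is confined to a set of diameter $\rho$, then blocks $0$ and $-1$ each take at most $N_0$ values. Otherwise, letting $\rho\to0$ would produce $N_0+1$ preimages of one point.

Consider the sequences with $\pi\omega\in B_r(x)$, for small $r$. For those sharing blocks $0,\dots,j-1$, the points $\pi\sigma^{jk}\omega$ lie in a set of diameter $2re^{jk(\bar A+2\delta)}$, as long as this number is at most $\rho$. Block $j$ then has at most $N_0$ values. The same argument applies backward in time. So $n_+$ future blocks and $n_-$ past blocks take at most $N_0^{n_++n_-}$ values in total, where
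$$n_+=\frac{\log(1/r)}{k(\bar A+2\delta)}-O(1),\qquad n_-=\frac{\log(1/r)}{k(\bar B+2\delta)}-O(1).$$
By (8), $\mathbb P\{\pi\omega\in B_r(x)\}\le(N_0/|\mathcal W|)^{n_++n_-}\le Cr^{s-1}$.

Let $\nu$ be the normalized image of $d\mathbb P\,dt$, on $0\le t<S_k\tau(\omega)$, under $(\omega,t)\mapsto\phi_t(\pi\omega)$. It is invariant. If $\phi_t(\pi\omega)\in B_r(x)$, then $\pi\omega\in B_{Cr}(\phi_{-t}x)$. By transversality, this ball meets the discs only for a set of times of length $Cr$ within the bounded range of $t$. Hence $\nu(B_r(x))\le Cr^s$. ∎

For the upper bound we look for a small set that every approximate orbit near $\Lambda$ must visit often. The model can then concentrate its error on that set.

**Lemma 8 (Small hitting sets).** *Let $\Lambda\ne\emptyset$ and $0<\delta<1/10$. There is an open neighborhood $N$ of $\Lambda$ with the following property. For all small $r$ there are an integer $T\le C\log(1/r)$ and a compact set $H$, with*
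$$\operatorname{vol}(H)\le r^{\,d-D-(d+4)\delta},$$
*such that $H$ meets every $r$-chain of $F$ consisting of $T$ points of $N$.*

*Proof.* Put $L=\log(1/r)$ and $\Delta=D-1$. For $x\in\Lambda$, let $e^{\alpha(x)}$ be the least expansion of $DF$ on $X^u_x$, and let $e^{-\beta(x)}$ be its norm on $X^s_x$. Set the function equal to $1$ where its bundle is zero. Then $\alpha,\beta\ge1$ are continuous.

**(i) Chains with a common itinerary.** Decompose vectors at $x\in\Lambda$ as $z=z^s+z^cf(x)+z^u$, and put $|z|_x=\max(\|z^s\|,|z^c|,\|z^u\|)$. These norms are uniformly equivalent to the Euclidean one, and $DF$ preserves the coordinate $z^c$.

Suppose that two $r$-chains, with $r\le\rho$, stay within $\rho$ of the same points $x_i\in\Lambda$. Their differences satisfy
$$z_{i+1}=DF(x_i)z_i+O(\rho\|z_i\|+r),$$
and $x_{i+1}$ is within $O(\rho)$ of $F(x_i)$. By continuity of the splitting we can fix $\rho$ and $C$ such that $|z_i|_{x_i}\ge Cr$ implies
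$$\|z^u_{i+1}\|\ge e^{\alpha(x_i)}\|z_i^u\|-\delta|z_i|_{x_i},\qquad\max(\|z^s_{i+1}\|,|z^c_{i+1}|)\le(1+\delta)|z_i|_{x_i}.$$
We also require the corresponding estimates for $F^{-1}$, with $s$ and $u$ exchanged and $\beta$ in place of $\alpha$.

Note that $e^\alpha-\delta\ge e^{(1-\delta)\alpha}>1+\delta$. So if $|z_0|_{x_0}=\|z_0^u\|\ge Cr$, the unstable component stays dominant and grows by at least $e^{(1-\delta)\alpha(x_i)}$ at each step. Suppose that the common itinerary has $\alpha$-sum at least $L$ over $i\ge0$, and $\beta$-sum at least $L$ over $i<0$. Since $\|z_i\|\le2\rho$, a dominant unstable component at time $0$ is at most $Cr^{1-\delta}$. The backward argument gives the same bound for a dominant stable component. In all cases,
$$|z_0|_{x_0}\le|z_0^c|+Cr^{1-\delta}.$$
Slice $B_\rho(x_0)$ into slabs of thickness $r$ in the coordinate $z^c$. This shows that the time-zero points of all chains with this itinerary lie in $C/r$ balls of radius $Cr^{1-\delta}$.

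**(ii) A code for orbit segments.** For $t\in[0,1]$ put $\varphi_t=t^2\alpha+(1-t)^2\beta\ge\frac12$. We use the identity
$$t^2a+(1-t)^2b=\frac{ab}{a+b}+(a+b)\Big(t-\frac b{a+b}\Big)^2.\tag{9}$$
Let $\nu$ be $F$-ergodic on $\Lambda$ with positive entropy. Its average over the flow is ergodic for the flow and has the same entropy. By conformality, its exponents are $\chi^u=\int\alpha\,d\nu$ and $\chi^s=\int\beta\,d\nu$. By (1) and (9), $h_\nu(F)\le\Delta\int\varphi_t\,d\nu$. This is trivial for zero entropy. So the supremum in (F2) is at most $-\delta/2$ for the potential $-(\Delta+\delta)\varphi_t$.

Let $\mathcal W$ be a maximal $(k,\rho/2)$-separated subset of $\Lambda$. Call its elements *blocks*, and define
$$a(w)=S_k\alpha(w),\qquad b(w)=S_k\beta(w),\qquad\ell(w)=(\Delta+2\delta)\frac{a(w)b(w)}{a(w)+b(w)}.$$
The ratios $a/b$ lie in a compact subset of $(0,\infty)$ independent of $k$. By (9), there is a finite set of values $t$, independent of $k$, such that each block satisfies $\ell(w)\ge(\Delta+\delta)S_k\varphi_t(w)$ for one of them. By (F2) we can fix $k$ so that
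$$\sum_{w\in\mathcal W}e^{-\ell(w)}\le1.\tag{10}$$
Since $\mathcal W$ is maximal, we can choose $N$ so that, for small $r$, every $r$-chain of $k$ points in $N$ stays within $\rho$ of the orbit of some block. A chain of $T=kM$ points in $N$ thus has an itinerary $w_1,\dots,w_M$. Write $a_j,b_j,\ell_j$ for the values at $w_j$.

**(iii) Every itinerary has a cheap window.** The *window* at $j$ consists of two runs of blocks. The run $I_j^+$ is the shortest run $j,j+1,\dots$ with $a$-sum at least $L$. The run $I_j^-$ is the shortest run $j-1,j-2,\dots$ with $b$-sum at least $L$. Each has at most $L+1$ blocks, so the set $\mathcal J$ of positions where both exist omits only $O(L)$ positions. Let $\ell_j^\pm$ be the sum of $\ell_i$ over $I_j^\pm$.

For fixed $j$, the sum of $a_i$ over $i\in I_j^+$ is at most $L+C$. For fixed $i$, the sum of $a_j$ over all $j$ with $i\in I_j^+$ is also at most $L+C$. Hence
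$$\sum_{j\in\mathcal J}\ell_j\ell_j^+\le\frac12\sum_{j\in\mathcal J}\sum_{i\in I_j^+}\Big(\frac{\ell_j^2}{a_j}a_i+\frac{\ell_i^2}{a_i}a_j\Big)\le(L+C)\sum_{j=1}^M\frac{\ell_j^2}{a_j}.$$
The same estimate holds for $\ell_j^-$ with $b$ in place of $a$. Since $\ell_j(1/a_j+1/b_j)=\Delta+2\delta$, adding the two gives
$$\sum_{j\in\mathcal J}\ell_j(\ell_j^++\ell_j^-)\le(L+C)(\Delta+2\delta)\sum_{j=1}^M\ell_j.$$
The $\ell_j$ lie between two positive constants. Take $M=\lceil C'L\rceil$ with $C'$ large. For small $r$, some window is then *cheap*, meaning that $\ell_j^++\ell_j^-\le(\Delta+3\delta)L$.

By (10), the number of possible cheap windows is at most $(L+1)^2r^{-\Delta-3\delta}$. Let $H$ be the union of the balls that step (i) assigns to them. Then $H$ meets every chain in question, and for small $r$,
$$\operatorname{vol}(H)\le C(L+1)^2\,r^{-\Delta-3\delta}\,r^{-1}\,r^{d(1-\delta)}\le r^{\,d-D-(d+4)\delta}.\qquad∎$$

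**Theorem 9 (Dimension law).** *Let $f$ have conformal hyperbolic recurrence in $K$, and let $\mu$ be regular on $K$.*

*(i) If $\Lambda=\emptyset$, then $\mathcal R_\kappa=0$ for all large $\kappa$.*

*(ii) If $\Lambda\ne\emptyset$, then, as $\kappa\to\infty$,*
$$\mathcal R_\kappa=\kappa^{-(d+2-D)+o(1)}.$$

*Proof.* The lower bound in (ii) follows from Proposition 6 and Lemma 7. For the upper bounds we construct potentials to use in (3).

**An energy away from $\Lambda$.** Take $V_0$ from (F1), and let $x_*$ be an equilibrium. The function $\nabla V_0^\top f$ has a maximum at $x_*$ and $Df(x_*)$ is invertible, so $\nabla V_0(x_*)=0$. By hyperbolicity there is a quadratic form whose derivative along the linearized flow is negative definite. Add to $V_0$ a small multiple of this form, cut off near $x_*$, and do this for every equilibrium. The resulting $V$ has $\nabla V^\top f\le0$ on $K$, strictly off the chain recurrent set, and $\nabla V^\top f\le-c\|x-x_*\|^2$ near each $x_*$. For every open neighborhood $N_1$ of $\Lambda$ there is therefore $c>0$ with
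$$-\nabla V^\top f\ge c\,(\|\nabla V\|^2+\|f\|^2)\qquad\text{on }K\setminus N_1.\tag{11}$$
If $\Lambda=\emptyset$, this gives $-\nabla V\in P(f)$ on $K$ for $\varepsilon\le c$, which proves (i).

**A storage function near $\Lambda$.** Fix $\delta$ and apply Lemma 8 with $r=\varepsilon\log\kappa$, so that $T\le C\log\kappa$. Put
$$C_0=\max_K\,(6\|\nabla V\|^2+2\|f\|^2),\qquad H'=H\cup(\mathbb R^d\setminus N),\qquad\zeta=C_0\varepsilon\,(1-T\mathbf 1_{H'}).$$
Define
$$u(x)=\sup\int_0^t\Big(\zeta(\gamma)-\frac{\|\dot\gamma-f(\gamma)\|^2}{24\varepsilon}\Big)ds,\tag{12}$$
where the supremum runs over $t\ge0$ and Lipschitz paths with $\gamma(0)=x$.

We claim that, for large $\kappa$, the integral is nonpositive on every path of duration $T$. This is clear if $\int\|\dot\gamma-f(\gamma)\|^2\ge24C_0\varepsilon^2T$. Otherwise Gronwall's inequality gives
$$\|\gamma(t+1)-F(\gamma(t))\|\le C\varepsilon\sqrt T\le r.$$
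For every $s\in[0,1]$, the chain $(\gamma(s+i))_{i=0}^{T-1}$ then meets $H'$. Integrating over $s$ shows that $\gamma$ spends time at least $1$ in $H'$, and the claim follows.

Cutting an arbitrary path into pieces of duration $T$ now gives $0\le u\le C_0\varepsilon T$. Prefixing a straight segment to the paths in (12) shows that $u$ is Lipschitz. Since $\zeta$ is lower semicontinuous, it also shows that at points of differentiability
$$\nabla u^\top w+\zeta-\frac{\|w-f\|^2}{24\varepsilon}\le0\qquad\text{for all }w\in\mathbb R^d.$$
The choice $w=f+12\varepsilon\nabla u$ yields
$$\nabla u^\top f+6\varepsilon\|\nabla u\|^2\le-\zeta\qquad\text{a.e.}\tag{13}$$

**Gluing.** Choose $\chi\in C_c^\infty(N,[0,1])$, independent of $\kappa$, equal to one on an open neighborhood $N_1$ of $\Lambda$, and with $f\ne0$ on its support. Put $U=-V-\chi u$ and $p=\nabla U$. By (13), almost everywhere on $K$,
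$$-f^\top p+2\varepsilon(\|p\|^2+\|f\|^2)\le Y_1+Y_2-\chi\zeta,\tag{14}$$
where
$$Y_1=\nabla V^\top f+\varepsilon(6\|\nabla V\|^2+2\|f\|^2),\qquad Y_2=u\,\nabla\chi^\top f+6\varepsilon u^2\|\nabla\chi\|^2.$$
On $N_1$ we have $Y_1\le C_0\varepsilon$ and $Y_2=0$. On $K\setminus N_1$ and for large $\kappa$, (11) gives $Y_1\le-c\|f\|^2$, while $|Y_2|\le C\varepsilon T\|f\|^2$. Since $\varepsilon T\to0$, the right side of (14) is at most $C_0\varepsilon T\chi\mathbf 1_H$ in both cases. This is at most $\lambda\|f\|^2$, where $\lambda=C\varepsilon T\mathbf 1_H\le1$.

It follows that $f^\top(p+\lambda f)\ge2\varepsilon(\|p\|^2+\|f\|^2)$, so $p+\lambda f\in P(f)$. Proposition 1 and Lemma 3(iii) give
$$\mathcal R_\kappa\le\int\lambda^2\|f\|^2\,d\mu\le C\varepsilon^2T^2\operatorname{vol}(H)\le\kappa^{-(d+2-D)+(d+5)\delta}$$
for large $\kappa$. Since $\delta$ is arbitrary, (ii) follows. ∎

A Morse–Smale system with a periodic orbit has $D=1$, and hence $\mathcal R_\kappa=\kappa^{-(d+1)+o(1)}$. Positive entropy slows this decay. The exponent depends on the dimensions of invariant measures, whose supremum can be strictly smaller than the dimension of the recurrent set, as McCluskey and Manning showed for horseshoes [25].

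## VI. CONSEQUENCES FOR MODEL VALIDATION

**A baseline for the field loss.** The experiments in [3] report that the metric enlarges the radius by about one order of magnitude. At $\kappa=10$, Theorem 4 shows that wide enough models can bring the population loss arbitrarily close to $0.01\|f\|_\mu^2$, or below, for every continuous field. A loss of that size is therefore not by itself evidence of a port-Hamiltonian structure.

**A damped oscillator.** Let $f(x)=-ax+x^\perp$ on a centered disc with regular data, where $a>0$ and $x^\perp=(-x_2,x_1)$. A constant metric and the energy $\frac12\|x\|^2$ represent $f$ exactly at $\kappa_*=\sqrt{1+a^2}/a$. A centered circle gives $\theta\ge(1+a^2)^{-1/2}$. By (7), $\mathcal R_\kappa=0$ if and only if $\kappa\ge\kappa_*$, so no nonlinear energy or state-dependent metric lowers this threshold.

**A limit cycle.** Let $f(x)=(1-\|x\|^2)x+x^\perp$ on $K=B_2(0)$. Uniform data on the unit circle give $\mathcal R_\kappa=\kappa^{-2}$, whereas regular data on $K$ give $\mathcal R_\kappa=\kappa^{-3+o(1)}$.

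Neither rate implies uniform accuracy. If $\|f-g\|<3/8$ on the annulus $\frac12\le\|x\|\le2$, then $g$ has no zero there and points into the annulus on its boundary. At a minimizer of $E$ over the annulus we would have $\nabla E^\top g\ge0$, which forces $g=0$. So every model has uniform error at least $3/8$, whatever its value of $\kappa$.

## VII. CONCLUSIONS

The conditioning of the learned metric governs both the stability certificate of a port-Hamiltonian EBM and its attainable accuracy. We expressed the least population mean-square error by an exact dual formula. We then identified the worst case as stationary data and, for regular data, the error-free case as a circulation inequality. For regular data and conformal hyperbolic recurrence, the decay between these cases is set by the dimension of the invariant measures.

Our upper bounds do not control the width, and the models that approach them may have rapidly oscillating energies and spurious equilibria. The trade-off at a fixed width remains open, as does the exponent for non-conformal or non-hyperbolic recurrence.
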